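\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Pat}{\mathcal{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\wh}{\hat w}
\newcommand{\Jh}{\hat J}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Hull}{Hull}
\DeclareMathOperator{\supp}{supp}

\title{Structured Variable Selection by Intersection:\\ The Number of Fits Is an Order Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study variable selection by intersecting the nonzero patterns of several regularized least-squares fits, as in the intersected structured Lasso of Jenatton, Audibert and Bach. We show that this procedure can be consistent on every invertible design, with no irrepresentable condition, and we determine exactly how many fits are required. Over all even convex penalties chosen before seeing the data, the minimum is the Dushnik--Miller dimension of the poset of allowed patterns. Thus intervals need two fits, rectangles need four, and supports of a fixed size $s\ge2$ need $\Theta(\log\log p)$. Three fits select an edge of a graph if and only if the graph is planar. We also determine the sample size: with $t$ fits and condition number $\kappa$, it is $\kappa^{H+o(1)}$, where $\{0,\dots,H\}^t$ is the smallest grid in which the poset embeds. For rectangles and for sparse supports, we give further lower bounds on nearly orthogonal designs.
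\end{abstract}

\section{Introduction}

Convex penalties are a standard way to estimate a linear model and select its variables in one step. When the relevant variables are expected to form an interval on a genome, a box in an image or a subtree of a hierarchy, the penalty can be adapted to this information. \citet{jab} showed that every intersection-closed family $\Pat$ of nonzero patterns can be enforced by a sum of Euclidean norms over overlapping groups.

An allowed pattern need not be the correct one. Consistent selection requires an \emph{irrepresentable condition}, which limits the correlation between relevant and irrelevant variables. This is so for the Lasso \citep{zhaoyu,zou} and for the norms of \citet{jab}, and conditions of the same type underlie later analyses \citep{lst,qili}. They can be weakened or removed by a second, data-dependent stage \citep{zou,jm} or by giving up convexity \citep{loh}.

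Another remedy is to solve several convex problems in parallel and keep the variables selected by all of them. \citet{bolasso} does this with bootstrap samples. \citet{mb} perturb the weights of the $\ell_1$-norm at random, and prove that the selection probabilities identify the relevant variables under a sparse eigenvalue condition. \citet{jab} propose a deterministic version with very few fits, the \emph{ISlasso}. They split the groups into nested families, one per orientation, and use one fit per family: two for intervals and four for rectangles. The allowed patterns are the same as with a single norm, yet the ISlasso does better in their experiments. Their consistency theorems cover only the single norm.

In this paper, we determine what intersection can achieve and how many fits it takes. With suitable weights, the ISlasso needs no irrepresentable condition. The least number of fits with this property, over all even convex penalties, is the \emph{order dimension} of $(\Pat,\subseteq)$ in the sense of \citet{dm}. One fit per orientation is therefore optimal on sequences and grids. For other families, far fewer fits suffice than a splitting of the groups would suggest. A finer invariant of the poset gives the exact exponent of the sample size.

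The upper bounds build on an idea of \citet{mb}: a fit discards an irrelevant variable if it penalizes it much more than all the relevant ones. Our main contribution is the converse, namely that any successful collection of even convex penalties must contain such a system of rankings. We know of no earlier lower bound on the number of fits beyond the failure of a single one.

Section~\ref{sec:setting} describes the procedures. Section~\ref{sec:levels} introduces the combinatorial quantities and evaluates them on examples. Section~\ref{sec:consistency} states the results, whose proofs are in the appendices.

\paragraph{Notation.}
We write $[p]=\{1,\dots,p\}$, with $p\ge2$. For $v\in\R^p$, $\supp(v)$ is its nonzero pattern and $v_I$ is its restriction to $I\subseteq[p]$. The indicator vector of $I$ is $\one_I$, and $e_j=\one_{\{j\}}$. A function $f$ is \emph{even} if $f(-v)=f(v)$. A norm is \emph{sign-invariant} if it depends only on the vector $|v|$ of absolute values; it is then nondecreasing in each $|v_i|$. The subdifferential of $f$ is denoted by $\partial f$.

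\section{Regularized Risk Minimization with Several Penalties}\label{sec:setting}

We observe $y=X\w+\varepsilon$, with a fixed design $X\in\R^{n\times p}$ and $\varepsilon\sim\mathcal N(0,\sigma^2I)$, $\sigma>0$. Let $Q=X^\top X/n$, $q=X^\top\varepsilon/n$ and $\sigma_n=\sigma/\sqrt n$. Up to a constant, the empirical risk $\frac1{2n}\|y-Xv\|_2^2$ equals
\[
L(v)=\tfrac12(v-\w)^\top Q(v-\w)-q^\top(v-\w),\qquad q\sim\mathcal N(0,\sigma_n^2Q).
\]
The design thus matters only through $Q$. Except in Section~\ref{sec:highdim}, we take $n\ge p$ and $Q\succ0$.

Let $\Pat$ be a family of subsets of $[p]$ that is closed under intersection and contains $\varnothing$ and $[p]$. These are exactly the families generated by a set of groups $\G$ covering $[p]$, the patterns being the complements of unions of groups. We denote by $\Hull(I)$ the smallest pattern containing $I$.

A \emph{scheme with $t$ fits} is a list of even convex functions $f_1,\dots,f_t:\R^p\to\R$. It returns
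\[
\Jh=\bigcap_{k=1}^t\supp(\wh^k),\qquad \wh^k\in\arg\min_{v\in\R^p}\ L(v)+f_k(v).
\]
The regularization parameters are included in the $f_k$. The penalties may depend on $n$, $\sigma$, $\Pat$ and the class of problems considered, but not on $X$ or $y$. This covers overlapping group norms with arbitrary groups and with diagonal or matrix weights, their squares, latent group norms and elastic nets.

We say that the scheme \emph{succeeds} when
\begin{equation}\label{eq:success}
\supp(\w)\subseteq\Jh\subseteq\Hull(\supp(\w)).
\end{equation}
In that case $\Jh$ and $\supp(\w)$ have the same hull, and they are equal if $\supp(\w)\in\Pat$. Exact selection of the hull, as studied by \citet{jab}, implies \eqref{eq:success}, so our lower bounds apply to it. A sequence of schemes indexed by $n$ is \emph{universally consistent} if, for every $Q\succ0$ and every $\w\in\R^p$, its probability of success tends to one.

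\section{Levels and Sparsity Patterns}\label{sec:levels}

\subsection{Dimension and Height of $\Pat$}

Order $\mathbb N^t$ coordinatewise. An \emph{embedding} of $\Pat$ is a map $\phi:\Pat\to\mathbb N^t$ such that $J\subseteq J'$ if and only if $\phi(J)\le\phi(J')$. The \emph{order dimension} $\dim(\Pat)$ is the least $t$ for which an embedding exists \citep[see][]{trotter}. We define the \emph{height} $H_t(\Pat)$ as the least $H$ such that $\Pat$ embeds in $\{0,\dots,H\}^t$. It is infinite exactly when $t<\dim(\Pat)$.

These quantities can be read on the variables. A \emph{level function} is a map $h:[p]\to\mathbb N$, extended to sets by $h(I)=\max_{i\in I}h(i)$ and $h(\varnothing)=0$. Level functions $h_1,\dots,h_t$ \emph{separate} $\Pat$ if
\begin{equation}\label{eq:sep}
\text{for all } J\in\Pat \text{ and } j\notin J, \text{ there is } k \text{ with } h_k(j)>h_k(J).
\end{equation}
The next fact is standard in order theory (see proof in Appendix~\ref{app:levels}).

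\begin{proposition}\label{prop:levels}
$H_t(\Pat)\le H$ if and only if $\Pat$ is separated by $t$ level functions with values in $\{0,\dots,H\}$.
\end{proposition}

It yields a simple lower bound. Call variables $j_1,\dots,j_m$ \emph{extreme} if none lies in the hull of the others. By \eqref{eq:sep}, each of them is the unique maximizer of some $h_k$ among the $m$, so $\dim(\Pat)\ge m$.

\subsection{From Levels to Groups and Back}

A level function $h$ with values in $\{0,\dots,H\}$ and a ratio $M\ge2$ define the norm
\begin{equation}\label{eq:norm}
\Omega_{h,M}(v)=\sum_{\ell=0}^{H}M^\ell\,\|v_{G_\ell}\|_2,\qquad G_\ell=\{i:\ h(i)\ge\ell\}.
\end{equation}
This is a norm of \citet{jab}, with nested groups and one weight per group.

Conversely, suppose that $\G$ generates $\Pat$ and is a union of nested families $\G_\theta$, $\theta\in\Theta$. Let $h_\theta(i)$ count the groups of $\G_\theta$ containing $i$. If $j\notin J\in\Pat$, some $G\in\G_\theta$ contains $j$ and misses $J$. Every group of $\G_\theta$ that meets $J$ then strictly contains $G$, so $h_\theta(j)>h_\theta(J)$. Hence $\dim(\Pat)\le|\Theta|$, and the norms $\Omega_{h_\theta,M}$ form the ISlasso with geometric weights.

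\subsection{Examples}\label{sec:examples}

\paragraph{Sequences.}
For intervals, the two endpoints of the sequence are extreme, so $\dim(\Pat)=2$. For $t\ge2$,
\[
p/t\ \le\ H_t(\Pat)\ \le\ \big\lceil (p-1)/\lfloor t/2\rfloor\big\rceil .
\]
The lower bound holds because $\Pat$ contains a chain of $p+1$ patterns. For the upper bound, cut the prefixes and the suffixes into $\lfloor t/2\rfloor$ nested families each.

\paragraph{Grids.}
For boxes in a $d$-dimensional grid with sides at least $3$, one point in the relative interior of each face gives $2d$ extreme variables, so $\dim(\Pat)=2d$. For polygons with a fixed set $\Theta$ of orientations, take the grid points nearest to the points of a large circle whose normals lie in $\Theta$. They are extreme, so $\dim(\Pat)=|\Theta|$ on large grids.

\paragraph{Hierarchies.}
For the ancestor-closed subsets of a rooted tree, the leaves are extreme, and the groups along a path from the root are nested. The dimension is the number of leaves.

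\paragraph{Sparse supports.}
Let $\Pat_s$ consist of $[p]$ and all sets of size at most $s<p$. Its minimal groups are the complements of the $s$-sets, so splitting them into nested families takes $\binom ps$ fits. However, by \eqref{eq:sep}, $\dim(\Pat_s)$ is the least number of linear orders on $[p]$ such that each element of each $(s+1)$-set is the largest of that set in some order. For fixed $s\ge2$, this number is $\Theta(\log\log p)$ \citep{spencer}.

At the other end, $H_t(\Pat_s)=1$ means that there are $t$ sets such that, whenever $|J|\le s$ and $j\notin J$, one of them contains $j$ and misses $J$. This is a superimposed code, as used in nonadaptive group testing \citep{ks}. The least such $t$, say $T$, is $O(s^2\log p)$, and is at least a constant times $s^2\log p/\log s$ for large $p$ \citep{dr}. Considering the sets $\{h_k\ge\ell\}$, $\ell\ge1$, shows that $H_t(\Pat_s)\ge T/t$ for every $t$.

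\paragraph{Graphs.}
Let the variables be the vertices of a graph, and let $\Pat$ consist of $\varnothing$, the vertices, the edges and $[p]$. Adding a least and a greatest element to a poset does not change its dimension. By the theorem of \citet{schnyder}, $\dim(\Pat)\le3$ if and only if the graph is planar.

\section{Pattern Consistency}\label{sec:consistency}

We first let $n$ grow with $p$ fixed and then give finite-sample bounds. We end with lower bounds on designs close to the identity.

\subsection{Consistency Condition}

Our main result replaces the usual condition on the design by a condition on the number of fits (see proofs in Appendices~\ref{app:upper} and~\ref{app:lower}).

\begin{theorem}[Number of fits]\label{thm:dim}
A universally consistent sequence of schemes with $t$ fits exists if and only if $t\ge\dim(\Pat)$. More precisely:
\begin{itemize}
\item[a)] If $h_1,\dots,h_t$ separate $\Pat$, the penalties $f_k=n^{-1/4}\,\Omega_{h_k,\log n}$ are universally consistent.
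\item[b)] If $t<\dim(\Pat)$, no sequence of schemes is universally consistent, even if the penalties are drawn at random independently of the data.
\end{itemize}
\end{theorem}

A single penalty can thus be universally consistent only when the patterns are totally ordered. The single-norm estimator and the ISlasso allow the same patterns, but already for intervals only the latter can be consistent on all designs.

\subsection{Sample Size}

Let $\mathcal C(\kappa,\nu)$ be the class of pairs $(Q,\w)$ such that $I\preceq Q\preceq\kappa I$ and all nonzero coefficients of $\w$ have absolute value at least $\nu$. The penalties may now depend on $\kappa$ and $\nu$ (see proofs in Appendices~\ref{app:upper} and~\ref{app:lower}).

\begin{theorem}[Sample size]\label{thm:size}
Let $H=H_t(\Pat)$.
\begin{itemize}
\item[a)] Assume $H<\infty$ and let $\alpha\in(0,1)$. Some scheme made of multiples of $t$ norms \eqref{eq:norm} succeeds with probability at least $1-\alpha$ throughout $\mathcal C(\kappa,\nu)$, as soon as
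\[
n>9\,(25\kappa)^{H}\Big(\sqrt p+\sqrt{2\log(1/\alpha)}\Big)^2\,\frac{\sigma^2}{\nu^2}.
\]
\item[b)] Let $C=20000\,t^2p^3$, $\kappa\ge4C$ and $\alpha=1/(20\,t\log\kappa)$. If any scheme with $t$ fits succeeds with probability at least $1-\alpha$ throughout $\mathcal C(\kappa,\nu)$, then $H<\infty$ and
\[
n\ge\frac14\Big(\frac{\kappa}{C}\Big)^{H}\,\frac{\sigma^2}{\nu^2}.
\]
\end{itemize}
\end{theorem}

For fixed $\Pat$ and $t$, at the confidence level of part b), the optimal sample size is therefore
\[
\kappa^{H_t(\Pat)+o(1)}\,\sigma^2/\nu^2\qquad\text{as }\kappa\to\infty .
\]
Fits and observations can be traded against each other. For intervals, the exponent is of order $p/t$ when $2\le t\le p$, so the consistency of the two-fit ISlasso is very costly in the worst case. For sparse supports, about $\log\log p$ fits give consistency, but the exponent drops to one only when $t$ reaches the group testing number.

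\subsection{High-Dimensional Analysis}\label{sec:highdim}

The upper bound extends to $n<p$ under the restricted eigenvalue condition of \citet{brt}, with weighted $\ell_1$-norms (see proof in Appendix~\ref{app:upper}).

\begin{proposition}\label{prop:high}
Let $h_1,\dots,h_t$ separate $\Pat$ with values in $\{0,\dots,H\}$. Let $s\ge1$, $\lambda\in(0,1]$ and $M=3\sqrt{s/\lambda}$. Assume that $Q$ has unit diagonal, and that $u^\top Qu\ge\lambda\|u_I\|_2^2$ whenever $|I|\le s$ and $\|u_{I^c}\|_1\le3M^H\|u_I\|_1$. Take
\[
f_k(v)=\mu\sum_{i=1}^pM^{h_k(i)}|v_i|,\qquad \mu=2\sigma_n\sqrt{2\log(2p/\alpha)}.
\]
If $\w$ has at most $s$ nonzero coefficients, all larger than $\mu M^{H+1}/(2\sqrt\lambda)$ in absolute value, then the scheme succeeds with probability at least $1-\alpha$.
\end{proposition}

With $\Pat_s$ and $H=1$, a fixed list of $O(s^2\log p)$ weighted Lassos selects every $s$-sparse support. This is a deterministic counterpart of the randomized Lasso of \citet{mb}.

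\subsection{Nearly Orthogonal Designs}

The designs behind Theorems~\ref{thm:dim} and~\ref{thm:size} are ill-conditioned, and their columns are not standardized. This can matter: $\dim(\Pat_1)=2$, but on standardized designs the plain Lasso selects a single variable consistently. We now show that the main examples remain hard on standardized designs close to the identity.

Here $f_k=\mu_k\Omega_k$, where the $\Omega_k$ are fixed sign-invariant norms, a class that contains all the norms of \citet{jab}. The parameters $\mu_k>0$ may depend on the data in any way, provided that they tend to zero in probability. We say that the norms \emph{fail on $Q$} if, for every such tuning, there are $\w$ and $j\notin\Hull(\supp(\w))$ with
\[
\liminf_{n\to\infty}\Pb(j\in\Jh)\ge1/2 .
\]

We say that $\Pat$ has \emph{$m$ rays of length $b$} if there is a set $U$ of $mb$ distinct variables $j_{\theta,a}$, $\theta\in[m]$, $a\in[b]$, such that
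\[
j_{\theta,a}\notin\Hull\big(U\setminus\{j_{\theta,1},\dots,j_{\theta,a}\}\big)\qquad\text{for all }\theta,a.
\]
Boxes in $\{-b,\dots,b\}^d$ have $2d$ rays of length $b$, namely the half-axes numbered from the outside. In the next result the design is fixed first, so the groups and weights may be tailored to it (see proof in Appendix~\ref{app:rays}).

\begin{theorem}\label{thm:rays}
Assume that $\Pat$ has $m\ge2$ rays of length $b$, where $b$ is a power of two and $\delta=2m^2/\sqrt b<1$. There is a matrix $Q$ with unit diagonal and condition number at most $(1+\delta)^2/(1-\delta)^2$ on which any $t<m$ sign-invariant norms fail.
\end{theorem}

So one norm fails for intervals at condition number $1+O(p^{-1/2})$, and three norms fail for rectangles on a square grid at condition number $1+O(p^{-1/4})$.

For sparse supports, consider the matrices $Q$ with unit diagonal and eigenvalues in $[1-\delta,1+\delta]$. They satisfy $\|Q_{jJ}Q_{JJ}^{-1}\|_1\le\sqrt s\,\delta/(1-\delta)$ when $|J|\le s$ and $j\notin J$. A single Lasso is therefore consistent on all of them if $\delta<1/(1+\sqrt s)$ \citep{zhaoyu}. Just above this value, no bounded number of fits is enough (see proof in Appendix~\ref{app:sparse}).

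\begin{theorem}\label{thm:sparse}
Let $\Pat=\Pat_s$ with $s\ge2$, and let $1/\sqrt s<\delta<1$. For every $t$ there is $p_0$ such that, for $p\ge p_0$, any $t$ sign-invariant norms fail on some $Q$ with unit diagonal and eigenvalues in $[1-\delta,1+\delta]$.
\end{theorem}

\section{Conclusion}

Intersecting nonzero patterns removes the irrepresentable condition, at a cost set by the poset of patterns. Its dimension is the number of fits, and the size of the grid in which it embeds is the exponent of the sample size. The ISlasso uses the optimal number of fits on sequences and grids.

Several questions remain. We do not know the number of sign-invariant norms needed for a general $\Pat$ when they may depend on the design; Theorem~\ref{thm:rays} settles the case of boxes on large grids. The growth rate in Theorem~\ref{thm:sparse} is also open, beyond the upper bound $O(\log\log p)$. Finally, our lower bounds do not cover fits computed on resampled data.

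\appendix

\section{Proof of Proposition~\ref{prop:levels}}\label{app:levels}

If $h_1,\dots,h_t$ separate $\Pat$, the map $J\mapsto(h_k(J))_k$ is monotone. When $J'\not\subseteq J$, applying \eqref{eq:sep} to some $j\in J'\setminus J$ gives $h_k(J')>h_k(J)$ for some $k$. The map is thus an embedding.

Conversely, given an embedding $\phi$, set $h_k(i)=\phi_k(\Hull(\{i\}))$. Then $h_k(J)\le\phi_k(J)$ for $J\in\Pat$. If $j\notin J$, then $\Hull(\{j\})\not\subseteq J$, so $h_k(j)>\phi_k(J)\ge h_k(J)$ for some $k$. \qed

\section{Proofs of the Upper Bounds}\label{app:upper}

Let $\wh$ minimize $L+f$, and put $\Delta=\wh-\w$. Then $z=q-Q\Delta$ belongs to $\partial f(\wh)$, and the subgradient inequality at $\w$ gives
\begin{equation}\label{eq:basic}
\Delta^\top Q\Delta=q^\top\Delta-z^\top\Delta\le q^\top\Delta+f(\w)-f(\wh).
\end{equation}

\begin{lemma}\label{lem:upper}
Assume $\lambda I\preceq Q\preceq\kappa\lambda I$, $M\ge5\sqrt\kappa$ and $\|Q^{-1/2}q\|_2\le\mu/\sqrt\lambda$. Let $f=\mu\Omega_{h,M}$ and $\ell=h(\supp(\w))$. Then $\|\Delta\|_2\le3\mu M^\ell/\lambda$, and $\wh_j=0$ whenever $h(j)>\ell$.
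\end{lemma}

\begin{proof}
The vector $\w$ vanishes on $G_m$ for $m>\ell$, so
$f(\w)-f(\wh)\le\mu\sum_{m\le\ell}M^m\|\Delta\|_2\le2\mu M^\ell\|\Delta\|_2$.
By \eqref{eq:basic}, $\|Q^{1/2}\Delta\|_2\le3\mu M^\ell/\sqrt\lambda$. This proves the first claim, and also
\[
\|z\|_2\le\sqrt{\kappa\lambda}\,\big(\|Q^{-1/2}q\|_2+\|Q^{1/2}\Delta\|_2\big)\le4\sqrt\kappa\,\mu M^\ell .
\]
If $\ell<H$, let $x$ equal $\wh$ on $G_{\ell+1}$ and zero elsewhere. Subtracting $x$ from $\wh$ cancels the term $\ell+1$ of \eqref{eq:norm} and increases no other term. Hence
\[
\mu M^{\ell+1}\|x\|_2\le f(\wh)-f(\wh-x)\le z^\top x\le4\sqrt\kappa\,\mu M^\ell\|x\|_2,
\]
which forces $x=0$.
\end{proof}

Apply the lemma to separating level functions bounded by $H$. By \eqref{eq:sep}, every $j$ outside $\Hull(\supp(\w))$ is discarded by some fit. No fit discards a relevant variable if $3\mu M^H/\lambda$ is less than the smallest nonzero $|\w_i|$.

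\paragraph{Theorem~\ref{thm:dim}a).}
Fix $Q$ and $\w$. We have $\|Q^{-1/2}q\|_2=O_P(n^{-1/2})$, while $\mu=n^{-1/4}$, $M\to\infty$ and $\mu M^H\to0$. All the conditions above hold with probability tending to one. \qed

\paragraph{Theorem~\ref{thm:size}a).}
Take $\lambda=1$, $M=5\sqrt\kappa$ and $\mu=\sigma_n(\sqrt p+\sqrt{2\log(1/\alpha)})$. By Gaussian concentration, $\|Q^{-1/2}q\|_2\le\mu$ with probability at least $1-\alpha$. The assumption on $n$ is exactly $3\mu M^H<\nu$. \qed

\paragraph{Proposition~\ref{prop:high}.}
With probability at least $1-\alpha$, $\|q\|_\infty\le\mu/2$. Fix $k$, and let $I=\supp(\w)$ and $\ell=h_k(I)$. By \eqref{eq:basic},
\[
\Delta^\top Q\Delta\le\tfrac32\mu M^\ell\|\Delta_I\|_1-\tfrac12\mu\|\Delta_{I^c}\|_1 .
\]
So the eigenvalue condition applies to $\Delta$, and $\|Q^{1/2}\Delta\|_2\le\frac32\mu M^\ell\sqrt{s/\lambda}=\mu M^{\ell+1}/2$. Thus $\|\Delta_I\|_2\le\mu M^{H+1}/(2\sqrt\lambda)$, and no relevant variable is discarded. Moreover, $|z_j|\le\mu/2+\mu M^{\ell+1}/2<\mu M^{\ell+1}$ for all $j$, so $\wh^k_j=0$ when $h_k(j)>\ell$. We conclude with \eqref{eq:sep}. \qed

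\section{Proofs of the Lower Bounds}\label{app:lower}

For each pattern $J$ and each $j\notin J$, we find a penalty with a subgradient near $\nu\one_J$ that is dominated by its $j$-th coordinate. Convexity then orders these subgradients by size, and their logarithms give separating level functions. The ordering step is in the spirit of revealed preference arguments \citep{afriat}.

Let $\kappa$, $C$ and $\alpha$ be as in Theorem~\ref{thm:size}b), and set
\[
M=\sqrt{\kappa/C}\ge2,\qquad \beta=\sqrt{\kappa/(8p)}=50Mtp,\qquad R=\nu\sqrt{8t\kappa},\qquad \Lambda=\log(R/\nu)\le\log\kappa .
\]
A \emph{pair} is a couple $\pi=(j,J)$ with $J\in\Pat$ and $j\notin J$. Given a pair, put $w^\circ=\nu\one_J$, list coordinate $j$ last, and identify $\R^{p-1}$ with the hyperplane $\{v_j=0\}$. We consider two random problems.
\begin{itemize}
\item[$A_\pi$:] The signal is $w^\circ$, the vector $a$ is uniform on $[-\beta,\beta]^{p-1}$, and
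\[
Q=\begin{pmatrix}2I&2a\\2a^\top&2\|a\|_2^2+\kappa/2\end{pmatrix}.
\]
\item[$B_\pi$:] The design is $Q=2I$ and the signal is $w^\circ+\tau e_j$, where $\tau$ has density $1/(2\Lambda|\tau|)$ on $\nu\le|\tau|\le R$.
\end{itemize}
Both lie in $\mathcal C(\kappa,\nu)$. Indeed, in $A_\pi$ we have $\|a\|_2^2\le\kappa/8$, so the Schur complement of the upper block of $Q-I$ is $\kappa/2-1-2\|a\|_2^2\ge0$. Also, $Q$ equals $2I$ on the orthogonal complement of the plane spanned by $a$ and $e_j$, and its trace on that plane is at most $2+3\kappa/4\le\kappa$. These finitely many random problems depend neither on $n$ nor on the penalties.

\begin{lemma}\label{lem:lower}
Assume $\sigma_n\le\nu$. If a scheme with $t$ fits has failure probability at most $\alpha$ in every $A_\pi$ and every $B_\pi$, then $H_t(\Pat)\le\log(2\nu/\sigma_n)/\log M$.
\end{lemma}

\begin{proof}
Each $f_k$ is even and convex, hence minimal at $0$. In the first three steps we fix a pair $(j,J)$.

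\emph{Step 1: when a fit discards $j$.}
In both problems, the first $p-1$ coordinates of $q$ form a vector $g\sim\mathcal N(0,2\sigma_n^2I)$, and $L$ restricted to $\{v_j=0\}$ equals $\|v-w^\circ\|_2^2-g^\top v$ up to a constant. Let $v^k$ minimize the sum of this function and $f_k$ on the hyperplane, and put
\[
z^k=g-2(v^k-w^\circ),\qquad D_k=\{r\in\R:\ z^k+re_j\in\partial f_k(v^k)\}.
\]
These are functions of $g$ alone, and the same functions in both problems. We have $\wh^k_j=0$ if and only if $\wh^k=v^k$, that is, if and only if $r_k=-\partial_jL(v^k)$ belongs to $D_k$. A direct computation gives
\[
r_k=a^\top z^k+\xi\quad\text{in }A_\pi,\qquad\qquad r_k=2\tau+q_j\quad\text{in }B_\pi .
\]
In $A_\pi$, the variable $\xi=q_j-a^\top g$ is $\mathcal N(0,\kappa\sigma_n^2/2)$, and $a$, $g$, $\xi$ are independent. In $B_\pi$, $r_k$ is independent of $g$.

\emph{Step 2: a fit rarely discards $j$ when $r_k$ is large.}
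In $A_\pi$, conditionally on $g$, $r_k$ is a sum of independent centered uniform and Gaussian variables. Its density $\psi_k$ is symmetric and log-concave, so $\psi_k(r)\le1/(2|r|)$.

In $B_\pi$, let $2\nu\le r\le R$. The event $-2\nu\le q_j\le0$ has probability at least $1/4$, and on it $(r-q_j)/2\in[\nu,r]$. The density of $2\tau+q_j$ at $r$ is thus at least $\frac14\cdot\frac12\cdot\frac1{2\Lambda r}=\frac1{16\Lambda r}$. The same bound holds at $-r$. Comparing the two densities given $g$, we obtain
\begin{equation}\label{eq:compare}
\Pb_A\big(r_k\in D_k,\ 2\nu\le|r_k|\le R\big)\le8\Lambda\,\Pb_B(\wh^k_j=0)\le8\Lambda\alpha,
\end{equation}
because $j$ is a relevant variable in $B_\pi$.

\emph{Step 3: a subgradient dominated by coordinate $j$.}
We bound three more probabilities in $A_\pi$. Let $\rho_k=\max\{\|z^k\|_\infty,\sigma_n\}$. The density of a sum of independent variables is at most the supremum of the density of any one of them. Hence $\psi_k\le1/(2\beta\rho_k)$, and
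\[
\Pb_A\big(|r_k|<\beta\rho_k/(8t)\big)\le1/(8t).
\]
Next, $z^k$ is a subgradient at $v^k$ of the restriction of $f_k$ to the hyperplane, so $(z^k)^\top v^k\ge f_k(v^k)-f_k(0)\ge0$. Since $z^k+2v^k=2w^\circ+g$, it follows that $\E\|z^k\|_2^2\le\E\|2w^\circ+g\|_2^2\le6p\nu^2$. Thus $\E r_k^2=\kappa\sigma_n^2/2+(\beta^2/3)\,\E\|z^k\|_2^2\le\kappa\nu^2$. Markov's inequality gives
\[
\Pb_A(|r_k|>R)\le1/(8t),\qquad \Pb_A\big(\|g\|_2>4\sigma_n\sqrt p\big)\le1/8 .
\]
These events and those of \eqref{eq:compare} for all $k$, together with the failure of the scheme, have total probability at most $3/8+8t\Lambda\alpha+\alpha<1$. Fix an outcome outside all of them. The scheme succeeds, so some fit $k$ discards $j$. For this fit, $6Mp\rho_k\le|r_k|<2\nu$. In particular $\rho_k\le\nu/(6p)$, and
\[
\|v^k-w^\circ\|_\infty\le\tfrac12\big(\|g\|_2+\|z^k\|_\infty\big)\le\nu/2 .
\]
We have attached to every pair $\pi=(j,J)$ an index $k(\pi)$, a point $v$ and a subgradient $z+re_j\in\partial f_{k(\pi)}(v)$, with $v_j=z_j=0$, such that
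\begin{equation}\label{eq:witness}
\|v-\nu\one_J\|_\infty\le\frac\nu2,\qquad \|z\|_1\le\frac{|r|}{6M},\qquad M\sigma_n\le|r|\le2\nu .
\end{equation}

\emph{Step 4: comparing two pairs.}
Let $\pi=(j,J)$ and $\pi'=(j',J')$ have the same index $k$, with attached data $(v,z,r)$ and $(v',z',r')$. We claim that
\begin{equation}\label{eq:growth}
j\in J'\quad\Longrightarrow\quad|r'|\ge M|r| .
\end{equation}
By \eqref{eq:witness}, $v'_j\ge\nu/2$, and $\|v\|_\infty,\|v'\|_\infty\le3\nu/2$. Let $\epsilon$ be the sign of $r$. The subgradient inequality at $v$ gives
\[
f_k(v')=f_k(\epsilon v')\ge f_k(v)+|r|v'_j+z^\top(\epsilon v'-v)\ge f_k(0)+\frac{\nu|r|}2-3\nu\|z\|_1\ge f_k(0)+\frac{\nu|r|}4 .
\]
The subgradient inequality at $v'$, where $v'_{j'}=0$, gives
\[
f_k(v')-f_k(0)\le (z')^\top v'\le\frac{3\nu}2\|z'\|_1\le\frac{\nu|r'|}{4M}.
\]
Together they prove \eqref{eq:growth}.

\emph{Step 5: the level functions.}
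Give each pair the level $\ell(\pi)=\lfloor\log(|r|/\sigma_n)/\log M\rfloor$. By \eqref{eq:witness}, it lies between $1$ and $\log(2\nu/\sigma_n)/\log M$. Let $h_k(i)$ be the largest level of a pair $(i,J)$ with index $k$, and $0$ if there is none. If $\pi'=(j',J')$ has index $k$, then $h_k(j')\ge\ell(\pi')$, while \eqref{eq:growth} gives $h_k(J')\le\ell(\pi')-1$. So $h_1,\dots,h_t$ separate $\Pat$, and Proposition~\ref{prop:levels} applies.
\end{proof}

\paragraph{Theorem~\ref{thm:size}b).}
Suppose $\sigma_n>\nu$, and take $Q=I$. The laws of the data under $\w=0$ and $\w=\nu e_1$ are within total variation distance $\nu/(\sigma_n\sqrt{2\pi})<0.4$. Success requires $\Jh=\varnothing$ in the first case and $1\in\Jh$ in the second, so one failure probability exceeds $0.3>\alpha$. Hence $\sigma_n\le\nu$, and Lemma~\ref{lem:lower} gives $M^H\le2\nu/\sigma_n$, which is the claim. \qed

\paragraph{Theorem~\ref{thm:dim}b).}
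Take $\nu=1$ and $\kappa=4C$. Since $H_t(\Pat)=\infty$, Lemma~\ref{lem:lower} shows that for $n\ge\sigma^2$ the failure probabilities of any scheme in the problems $A_\pi$, $B_\pi$ sum to more than $\alpha$. By averaging, the same holds for random penalties. For a universally consistent sequence, each of these finitely many probabilities would tend to zero by dominated convergence. \qed

\section{Proof of Theorem~\ref{thm:rays}}\label{app:rays}

Let $W$ be the symmetric Sylvester--Hadamard matrix of order $b$, which has entries $\pm1$ and satisfies $W^2=bI$. Let $\eta=2m/b$. Define $S=I+E$, where the block of $E$ between two distinct rays is $\eta W$ and all other entries are zero. The spectral norm of $E$ is $\eta(m-1)\sqrt b\le\delta$.

We work with $Q=S^{-1}$. Rescaling the variables to obtain a unit diagonal preserves supports and sign-invariance, and it at most squares the condition number. It therefore suffices to prove failure on this $Q$.

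Suppose that $\Omega_1,\dots,\Omega_t$ do not fail, with $t<m$. Fix a ray $\theta$ and let $U_\theta$ be its set of variables. For $0\le a\le b$, put
\[
u^a=\one_{U\setminus U_\theta}+\tfrac12\sum_{a'>a}e_{j_{\theta,a'}} .
\]
For $a\ge1$ and $j=j_{\theta,a}$, choose $\w$ with $|\w|=u^a$ and $S_{ji}\w_i<0$ for all $i\in U\setminus U_\theta$. Then $j\notin\Hull(\supp(\w))$. By Lemma~\ref{lem:nec}, there are $k$ and $z\in\partial\Omega_k(\w)$ with $(Sz)_j\ge0$. Sign-invariance implies that $z_i\w_i\ge0$ for all $i$ and that $|z|\in\partial\Omega_k(u^a)$. Consequently,
\[
z_j\ge\eta\sum_{i\in U\setminus U_\theta}|z_i|\ge\eta\Big(\Omega_k(u^a)-\tfrac12\Omega_k(\one_{U_\theta})\Big),
\qquad
\Omega_k(u^{a-1})\ge\Omega_k(u^a)+\tfrac12z_j .
\]
Some index $k$ occurs for more than $b/m$ values of $a$. For this $k$, put
\[
A=\Omega_k(\one_{U_\theta}),\qquad B=\Omega_k(\one_{U\setminus U_\theta}),\qquad x_a=\Omega_k(u^a)-A/2 .
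\]
We have $x_{a-1}\ge x_a$ for all $a$, and $x_{a-1}\ge(1+m/b)x_a$ for more than $b/m$ values of $a$.

If $A\le B$, then $x_b\ge B/2>0$, and Bernoulli's inequality gives $x_0>2x_b\ge B$. But $x_0\le B$ by the triangle inequality. Hence $A>B$, so $\Omega_k(\one_{U_\theta})>\Omega_k(\one_{U_{\theta'}})$ for all $\theta'\ne\theta$. Each ray is thus the unique heaviest ray for some norm, which contradicts $t<m$. \qed

\section{Proof of Theorem~\ref{thm:sparse}}\label{app:sparse}

Suppose that the norms fail on no such $Q$, and write $F_k(I)=\Omega_k(\one_I)$. Let $T\subseteq[p]$ have $s+1$ elements, let $j$ be its second smallest element, and put $J=T\setminus\{j\}$ and $u=\one_J/\sqrt s$. The matrix $Q=I+\delta(ue_j^\top+e_ju^\top)$ is admissible, and $Q^{-1}e_j=(e_j-\delta u)/(1-\delta^2)$. Lemma~\ref{lem:nec} with $\w=\one_J$ gives $k$ and $z\in\partial\Omega_k(\one_J)$ such that $z_j\ge\delta u^\top z=\delta F_k(J)/\sqrt s$. Hence
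\[
F_k(T)\ge(1+\delta/\sqrt s)\,F_k(J).
\]
Since $\one_T=\frac1s\sum_{i\in T}\one_{T\setminus\{i\}}$, some $s$-subset $J'$ of $T$ satisfies
\begin{equation}\label{eq:step}
F_k(J')\ge\gamma F_k(J),\qquad \gamma=\frac{1+\delta/\sqrt s}{1+1/s}>1 .
\end{equation}

Color $T$ by this index $k$, and choose an integer $K$ with $\gamma^K>s$. By Ramsey's theorem, for large $p$ there is an arbitrarily large set of variables whose $(s+1)$-subsets all have the same color $k$. Passing to a subsequence, we may assume that $i\mapsto F_k(\{i\})$ is monotone on this set. Keep $(s-1)2^K+1$ of its elements and relabel them in order as $0,\dots,(s-1)2^K$.

Let $J_0$ be the set of the $s$ multiples of $2^K$. If $J_r$ consists of $s$ multiples of $2^{K-r}$ and $r<K$, add to it the midpoint of its two smallest elements and apply \eqref{eq:step}. This gives a set $J_{r+1}$ of $s$ multiples of $2^{K-r-1}$ with $F_k(J_{r+1})\ge\gamma F_k(J_r)$. Thus $F_k(J_K)>sF_k(J_0)$. However, $J_0$ contains both endpoints, so $F_k(J_K)\le s\max_iF_k(\{i\})\le sF_k(J_0)$. This is a contradiction. \qed

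\section{Technical Lemma}

The following lemma adapts the usual necessary condition for selection \citep{zhaoyu,zou} to several fits.

\begin{lemma}\label{lem:nec}
Let $Q\succ0$ and $f_k=\mu_k\Omega_k$, with fixed norms $\Omega_k$ and possibly data-dependent $\mu_k>0$ tending to zero in probability. If $\w_j=0$ and $\liminf_n\Pb(j\in\Jh)<1/2$, then there are $k$ and $z\in\partial\Omega_k(\w)$ with $(Q^{-1}z)_j\ge0$.
\end{lemma}

\begin{proof}
We have $\wh^k-\w=Q^{-1}(q-\mu_kz^k)$ with $z^k\in\partial\Omega_k(\wh^k)$. The $z^k$ are bounded, so $\wh^k\to\w$ in probability. The event $(Q^{-1}q)_j>0$ has probability $1/2$. Along a subsequence, its intersection with $\{j\notin\Jh\}$ therefore has probability bounded away from zero. We can thus pick outcomes in this intersection along which every $\wh^k$ tends to $\w$.

For each such outcome, some $k$ has $\wh^k_j=0$, and then $(Q^{-1}z^k)_j=(Q^{-1}q)_j/\mu_k>0$. Along a further subsequence, $k$ is constant and $z^k$ converges. The limit lies in $\partial\Omega_k(\w)$, because the subdifferential has a closed graph.
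\end{proof}

\end{document}
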